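\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\FSR}{\mathrm{FSR}}
\newcommand{\FSP}{\mathrm{FSP}}
\newcommand{\EPI}{\mathrm{EPI}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Burden Capped Is Cheaper than a Burden Shared: Optimal False Selection Rate Control for Continuous Protected Attributes}
\author{Claude}
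\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study classification with an indecision option when the protected attribute is continuous, as age and income are. The false selection rate (FSR) must be at most $\alpha$ in finite samples and for every distribution, both overall and in each of infinitely many overlapping groups. We determine, up to logarithmic factors, the proportion of extra indecisions that this guarantee costs with $n$ labeled observations. It is $n^{-3/4}$ for age bands, and for boxes in any fixed number of attributes. It is $n^{-d/(2d-1)}$ for half-spaces in $d\ge2$ attributes. These rates are attained uniformly over a smooth class by an algorithm that sets its safety margin from an unbiased, possibly negative, estimate of its own squared bias. The matching lower bound holds at a single distribution, even if the algorithm is designed for that distribution. If the error rates must also stay equal under small perturbations, the cost rises to at least $n^{-2/3}$ and $n^{-(d+1)/(2d+1)}$, respectively. Capping the error rates is therefore polynomially cheaper than equalizing them robustly.
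\end{abstract}

\section{Introduction}

A lender or a court that relies on a classifier can pass its doubtful cases to a person. The decisions that remain automatic should rarely be wrong, and no protected group should bear more than the agreed rate of error. \citet{Rava} formalized this through the false selection rate (FSR), the expected fraction of errors among the individuals assigned to a class. They posed the problem of minimizing the expected proportion of indecisions (EPI) subject to an FSR bound in every group. Their FASI algorithm calibrates a black-box score separately in each of finitely many disjoint groups.

That work leaves three issues open. Its method does not cover attributes such as age or income, which have no natural division into groups. Its overall FSR is controlled only asymptotically. Finally, it imposes only upper bounds on the error rates, and argues that minimizing the EPI will make them asymptotically equal. Whether bounding and equalizing the error rates have the same statistical cost was not examined.

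With a continuous attribute the natural requirement is an FSR bound in \emph{every} age band of non-negligible size, including the whole population. Uniform confidence bounds deliver this by lowering the working level by about $n^{-1/2}$, which sends a further proportion of about $n^{-1/2}$ of the cases to review. This article finds the smallest possible cost.

We make four contributions. First, we give an algorithm that controls the FSR at exactly the nominal level in all groups and overall, for every distribution and every score (Theorem~\ref{thm:valid}). Second, we show that on a smooth class its excess EPI is of order $n^{-3/4}$ for boxes and $n^{-d/(2d-1)}$ for groups with regular boundaries, up to logarithms (Theorem~\ref{thm:upper}). Third, we prove a lower bound for general families of groups in terms of Kolmogorov widths, which shows that both exponents are optimal (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}). Fourth, we show that no valid procedure attains these rates while keeping the error rates equal, to the same accuracy, under perturbations of size $n^{-1/2}$.

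Section~\ref{sec:form} formulates the problem. Section~\ref{sec:method} presents the algorithm, the theory and the related literature. Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

\section{Problem Formulation}\label{sec:form}

Observations $(X,A,Y)$ are i.i.d.\ from an unknown law $P$. Here $X$ is a feature vector, $A\in\cA=[0,1]^d$ is the protected attribute and $Y$ is the label. We consider selection into one class $c$. A confidence score $\hat S^c$ has been trained on other data and is held fixed. Write
\[
U=1-\hat S^c(X,A)\in[0,1],\qquad e=\II(Y\ne c)-\alpha ,
\]
where $\alpha\in(0,1)$ is the nominal level. There are $5n$ labeled observations and $m$ test individuals with unobserved labels.

\subsection{The false selection rate over a family of groups}

A procedure outputs $\delta_j=1$ if it assigns test individual $j$ to class $c$, and $\delta_j=0$ for an indecision. It may use all the labeled data, all the test features and external randomness. For $G\subset\cA$, define
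\[
\FSR_G=\EE\left[\frac{\sum_j\delta_j\II(A_j\in G,\,Y_j\ne c)}{\{\sum_j\delta_j\II(A_j\in G)\}\vee1}\right],
\qquad
\EPI=1-\frac1m\EE\sum_j\delta_j .
\]
As in \citet{Rava}, the expectation is over both the labeled and the test data. The overall FSR is $\FSR_\cA$. We call a procedure \emph{valid} for a family $\cG$ if
\[
\FSR_G\le\alpha\qquad\text{for every $G\in\cG$ and every distribution $P$.}
\]
Suprema over $\cG$ are assumed to be measurable.

\subsection{Protected groups for continuous attributes}

Throughout, $L\ge1$ is a fixed constant. A \emph{bracket} is a collection $\{G:G^-\subset G\subset G^+\}$, and its \emph{gap} is $G^+\setminus G^-$.

\begin{assumption}\label{as:G}
The family $\cG$ contains $\cA$, and its members have volume at least $1/L$. For each $n\ge2$ it is covered by at most $n^L$ brackets whose gaps have volume at most $1/n$. In addition, one of the following holds.
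\begin{description}
\item[(B)] Each $G\in\cG$ is an axis-parallel box or the complement of one.
\item[(H)] $d\ge2$, and for each $G\in\cG$ and $j\ge0$, at most $L2^{j(d-1)}$ dyadic cubes of side $2^{-j}$ meet both $G$ and its complement.
\end{description}
\end{assumption}

Case (B) covers age bands and age-by-income cells. Case (H) covers half-spaces, such as cutoffs on any linear index of the attributes. It also covers balls, such as geographic neighborhoods, and their complements. The rate of interest is
\begin{equation}\label{eq:rho}
\rho_n=n^{-3/4}\ \text{ in case (B)},\qquad \rho_n=n^{-d/(2d-1)}\ \text{ in case (H)}.
\end{equation}

\subsection{The oracle rule and the price of validity}

Validity is required for all $P$, whereas power is assessed on a regular class.

\begin{assumption}\label{as:P}
The pair $(U,A)$ has a density $f$ on $[0,1]^{d+1}$. Put
\[
g(u,a)=f(u,a)\,\EE(e\mid U=u,A=a),\qquad \xi(t,a)=\int_0^tg(u,a)\,du .
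\]
The partial derivatives of $f$ and $g$ of orders $0,\dots,\beta$ are continuous and bounded by $L$, where $\beta=3d+1$. There is $t^*:\cA\to[1/L,1-1/L]$ such that, for all $a$ and $t$,
\[
\xi(t^*(a),a)=0,\qquad g(t^*(a),a)\ge1/L,\qquad |\xi(t,a)|\ge t\,|t-t^*(a)|/L .
\]
Finally, $P\{A\in G,\,U\le t^*(A)\}\ge1/L$ for all $G\in\cG$.
\end{assumption}

Let $\cP$ be the class of such distributions. The assumption says that, at each $a$, the error rate among the selected individuals crosses $\alpha$ once as the threshold grows, and does so at $t^*(a)$. The oracle selects when $U\le t^*(A)$. This is the theoretical R-value rule of \citet{Rava}, applied to one class at each value of the attribute. Our measure of cost is
\[
R(P)=\EPI-P\{U>t^*(A)\}.
\]
We seek the smallest value of $\sup_{P\in\cP}R(P)$ among valid procedures.

\section{Methodology}\label{sec:method}

\subsection{The quadratic margin algorithm}\label{sec:alg}

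Split the labeled data into a training fold and four calibration folds, each of size $n$. Let $\PP_r$ denote the average over calibration fold $r$. Set
\begin{equation}\label{eq:tuning}
\theta=\frac{\alpha}{600L^4},\qquad w=(\log n)^K\sqrt{\rho_n},\qquad s=\frac{w^2}{\theta},\qquad \tau=\frac{w}{2L},
\end{equation}
where $K$ is a large constant depending on $d$. Write $[x]_\tau$ for $x$ clipped to $[-\tau,\tau]$.

\paragraph{A quadratic form.}
Fix a cover by brackets as in Assumption~\ref{as:G}. Assign each $G\in\cG$ to one bracket, and let $G'\in\cG$ be a fixed representative of that bracket. Let $j_*=\lceil\log_2\{1/(n\rho_n^2)\}\rceil$. We define partitions $\cC_j$ of $\cA$, numbers $q_j$ and a grid approximation $G^\circ$ of $G'$.
\begin{itemize}
\item In case (B), use every partition into congruent dyadic rectangles with all sides at least $2^{-j_*}$, and put $q_j=2^d+1$. Obtain $G^\circ$ by rounding the endpoints of the box that defines $G'$ to multiples of $2^{-j_*}$.
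\item In case (H), let $\cC_j$ consist of the dyadic cubes of side $2^{-j}$, for $0\le j\le j_*$, and put $q_j=2L\,2^{j(d-1)}$. Let $G^\circ$ be the union of the cubes of $\cC_{j_*}$ that lie in $G'$.
\end{itemize}
In both cases $G'\triangle G^\circ$ has volume $O(n\rho_n^2)$, and $\II_{G^\circ}$ is a sum of signed cell indicators that uses at most $q_j$ cells of $\cC_j$. In case (B) this holds because a grid interval is a disjoint union of at most two dyadic intervals of each length. In case (H) it holds because the parent of a maximal dyadic cube in $G'$ meets the complement of $G'$. Let $J$ be the number of partitions. For signed measures on $\cA$, put
\[
\ip{\mu}{\mu'}_Q=J\sum_jq_j\sum_{B\in\cC_j}\mu(B)\mu'(B).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:core}
|\mu(G^\circ)|\le\|\mu\|_Q\qquad\text{for all }G\in\cG .
\end{equation}

\paragraph{A smoother.}
Let $\Pi_j^{(1)}$ be the orthogonal projection in $L^2[0,1]$ onto piecewise polynomials of degree less than $\beta$ on dyadic intervals of length $2^{-j}$, with $\Pi^{(1)}_{-1}=0$. With $j_0=\lceil\log_2(n\rho_n)\rceil$, define the sparse-grid projection
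\[
\Pi=\sum_{j_1+\dots+j_d\le j_0}\ \bigotimes_{i=1}^d\big(\Pi^{(1)}_{j_i}-\Pi^{(1)}_{j_i-1}\big).
\]
It acts on signed measures through its kernel.

\paragraph{Training.}
The training fold supplies a working threshold $t_0(a)$ and a working slope $\kappa_0(a)\in[1/L,L]$. Any choice is valid. For the power bound we use the following one. Project the signed measure with mass $e_i/n$ at $(U_i,A_i)$ onto piecewise polynomials of degree less than $\beta$, on a grid with side of order $(\log n/n)^{1/(2\beta+d+1)}$. Choose $\hat P\in\cP$ whose function $g_{\hat P}$ minimizes the uniform distance to this projection, up to $1/n$. Then put $t_0=t^*_{\hat P}$ and $\kappa_0(a)=g_{\hat P}(t_0(a),a)$.

Let $\cW=\{(u,a):|u-t_0(a)|\le w\}$ be the window of borderline cases, and define
\[
\varphi_0=\II\{u<t_0(a)-w\}+\tfrac12\II_\cW,\qquad \psi=\frac{\II_\cW}{2w\kappa_0(a)} .
\]
If $|c(a)|\le2\tau$, then $\varphi_0-c\psi$ lies in $[0,1]$ and can serve as a selection probability.

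\paragraph{Calibrating.}
For $r=1,2$, define a correction $c_r$ and signed measures $M_r,S_r$ on $\cA$ by
\[
M_r(B)=\PP_r(\II_B\varphi_0e),\qquad c_r=[\Pi M_r]_\tau,\qquad S_r(B)=M_r(B)-\PP_{r+2}(\II_Bc_r\psi e),
\]
where $\II_B$ stands for $\II(A\in B)$. We call $S_r$ a \emph{ledger}. Given the training fold, the two ledgers are i.i.d. Each is unbiased for the expected excess of errors over the allowance $\alpha$ under the corrected rule $\varphi_0-c_1\psi$. We say that ledger $r$ \emph{passes} if
\begin{equation}\label{eq:pass}
\|S_r\|_Q\le w\quad\text{and}\quad\sup_{G\in\cG}\{S_r(G)-S_r(G^\circ)\}\le s .
\end{equation}
Let $S_r'=S_r$ if it passes and $S_r'=0$ otherwise. The margin and the final rule are
\begin{equation}\label{eq:rule}
\hat s=4L\Big(3s+\frac{\ip{S_1'}{S_2'}_Q}{s}\Big),\qquad
\hat\varphi=\varphi_0-(c_1+[\hat s]_\tau)\psi .
\end{equation}
We also check that the working model is not grossly wrong: for all $G\in\cG$,
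\begin{equation}\label{eq:check}
\PP_1(\cW)\le3Lw,\quad|\PP_1(\II_G\varphi_0e)|\le w,\quad\PP_1(\II_G\varphi_0)\ge\frac1{2L},\quad\PP_1(\II_G\psi e)\ge\frac1{2L}.
\end{equation}

\begin{algorithm}[t]
\caption{The quadratic margin algorithm}\label{alg}
\begin{algorithmic}[1]
\State Unless $\theta^{-1}n^{-1/2}\le w\le\theta$, return an indecision for everyone.
\State Obtain $t_0$ and $\kappa_0$ from the training fold.
\State Compute the ledgers $S_1,S_2$, the margin $\hat s$ and the rule $\hat\varphi$ in \eqref{eq:rule}.
\State If \eqref{eq:check} fails, a ledger does not pass, or $\hat s>\tau$, return an indecision for everyone.
\State Otherwise select each test individual $j$ independently with probability $\hat\varphi(U_j,A_j)$.
\end{algorithmic}
\end{algorithm}

\subsection{Why the algorithm works}

The following heuristic explains the exponent $3/4$ for age bands. It is not used in the proofs. Correcting the threshold on $k$ age cells costs about $k/n$ in EPI. A bias may remain inside the cells. A confidence bound for its effect on a band has width $(kn)^{-1/2}$, so a margin of that size leads to a total cost of $n^{-2/3}$ at best.

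The FSR is an expectation, however, so the margin needs to exceed the bias only on average. A bias $x$ is at most $s+x^2/s$, and the product of two independent ledgers estimates the squared bias without bias. This estimate is often negative. Negative values must be kept, since they cancel the positive ones when there is no bias.

The correction makes the ledgers nearly vanish on coarse cells, so the margin has variance about $1/(kn^2s^2)$. Because the margin affects only borderline individuals, its cost is its mean plus its \emph{variance}. The total is
\[
\frac kn+s+\frac1{kn^2s^2},
\]
whose order is smallest at $k=n^{1/4}$ and $s=n^{-3/4}$.

\subsection{Theory on FSR control}

The first theorem makes no assumption on the distribution or the score.

\begin{theorem}\label{thm:valid}
For every $P$, $n$ and $m$, and for every training output with $\kappa_0\in[1/L,L]$, Algorithm~\ref{alg} satisfies $\FSR_G\le\alpha$ for all $G\in\cG$. In particular, the overall FSR is at most $\alpha$.
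\end{theorem}

The second theorem shows that little is lost on the regular class.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:G} hold, and let $K=K(d)$ be large enough. There are constants $C=C(\alpha,L,d)$ and $C_d$ such that, for every $P\in\cP$ and $n\ge2$, Algorithm~\ref{alg} satisfies
\begin{description}
\item (a). $R(P)\le C\rho_n(\log n)^{C_d}$.
\item (b). $\alpha-C\rho_n(\log n)^{C_d}-\exp\{-m/(8L)\}\le\FSR_G\le\alpha$ for all $G\in\cG$.
\end{description}
\end{theorem}

\subsection{Optimality theory}

The lower bound allows an arbitrary attribute space with law $P_A$. It involves the Kolmogorov widths
\[
d_k=\inf_{\dim\mathcal U\le k}\ \sup_{G\in\cG}\ \mathrm{dist}(\II_G,\mathcal U),
\]
where $\mathcal U$ ranges over subspaces of $L^2(P_A)$. Let $\alpha<1/3$ and $t=\sqrt{3\alpha}$. Under $P_h$, the feature $X=U$ is uniform on $[0,1]$ and independent of $A\sim P_A$, and
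\[
P_h(Y\ne c\mid U,A)=U^2+h(A)\,\II(t/4\le U\le t/2).
\]
Under $P_0$ the attribute is irrelevant and the oracle threshold is the constant $t$. Define the local disparity of a procedure by
\[
\mathrm{Disp}=\sup\big\{|\FSR_G(P_h)-\FSR_{G^c}(P_h)|:\ G\in\cG\setminus\{\cA\},\ \|h\|_2\le n^{-1/2},\ \|h\|_\infty\le t^2/16\big\}.
\]

\begin{theorem}\label{thm:lower}
Suppose that $\cG$ contains $\cA$ and the complement of each of its other members, and that all its members have probability at least $1/L$. Fix a partition of $\cA$ into cells of probability at least $1/n$. Let $\cV$ be the space of functions constant on these cells, and let $\eta=\sup_G\mathrm{dist}(\II_G,\cV)$. There is $c_*=c_*(\alpha,L)>0$ such that, for $m\ge n\ge8$ and every $k\ge1$ with $d_{2k}\ge4\eta$, every valid procedure satisfies
\begin{description}
\item (a). $\displaystyle R(P_0)_++\frac1n\ \ge\ \frac{c_*}{(\log n)^3}\min\Big\{\frac kn,\ \frac{d_{2k}}{\sqrt n},\ \Big(\frac{k\,d_{2k}^4}{n^2}\Big)^{1/3}\Big\}$.
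\item (b). $\displaystyle R(P_0)_++\frac1n+\mathrm{Disp}\ \ge\ \frac{c_*}{(\log n)^2}\min\Big\{\frac kn,\ \frac{d_{2k}}{\sqrt n}\Big\}$.
\end{description}
\end{theorem}

The third term in (a) is what separates control from parity. Together the three theorems give our main result.

\begin{corollary}\label{cor:main}
Let $\alpha<1/3$ and $m\ge n$. Let Assumption~\ref{as:G} hold, with $L$ large enough that $P_0\in\cP$ when $P_A$ is uniform. In case (B), suppose that $\cG$ contains the sets $\{a_1\le x\}$ for $1/4\le x\le3/4$, and their complements. In case (H), suppose that it contains the half-spaces whose boundary passes within $1/4$ of the center of $\cA$, and their complements. Then there are constants $c_*,C>0$ such that, for large $n$,
\[
\frac{c_*\,\rho_n}{(\log n)^3}\ \le\ \inf_{\rm valid}R(P_0)\ \le\ \inf_{\rm valid}\ \sup_{P\in\cP}R(P)\ \le\ C\rho_n(\log n)^{C_d}.
\]
Moreover, every valid procedure satisfies
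\[
R(P_0)+\mathrm{Disp}\ \ge\ \frac{c_*}{(\log n)^2}\times
\begin{cases}n^{-2/3}&\text{in case (B)},\\ n^{-(d+1)/(2d+1)}&\text{in case (H)}.\end{cases}
\]
\end{corollary}

\begin{remark}
The first inequality applies to procedures designed with full knowledge of $P_0$. So $\rho_n$ is the cost of the distribution-free guarantee itself. Learning an unknown member of $\cP$ adds only logarithmic factors.
\end{remark}

\begin{remark}
Theorem~\ref{thm:upper}(b) supports the view of \citet{Rava} that an efficient rule equalizes the error rates, provided the distribution is smooth. The last part of Corollary~\ref{cor:main} shows that this equality is fragile. Any rate-optimal procedure has a polynomially larger disparity under some perturbation of $P_0$ that is too small to be detected consistently.
\end{remark}

\subsection{Connections to existing work}

The FSR is a form of the false discovery rate \citep{BH}, and FASI is closely related to conformal selection \citep{JC}. For finitely many disjoint groups, \citet{LZ} control group-wise and overall false discovery rates together by weighting e-values. Selective risk can also be controlled through confidence bounds \citep{LTT}, or up to a stability term \citep{Ang}.

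Rich families of overlapping groups entered the fairness literature with \citet{Kearns} and \citet{HKRR}. For prediction sets, \citet{BCRT} obtain coverage on all sufficiently large members of a family, with efficiency bounds that have a root-$n$ slack for VC classes. \citet{GCC} obtain exact coverage over finite-dimensional classes and quantify the error for infinite-dimensional ones. \citet{AG} study group-conditional risk control, including overlapping groups. When the guarantee must hold conditionally on the calibration data, errors of order $n^{-1/2}$ are optimal \citep{ACDK,BWW}. To our knowledge, neither the rates \eqref{eq:rho} nor the separation between control and parity has appeared in the literature.

Several of our tools are borrowed. The correction $c_r$ is a one-step debiasing of the kind studied by \citet{HW}. Unbiased estimates of quadratic functionals are classical \citep{BR} and are used to build honest confidence sets \citep{RV}. Replacing an absolute value by a polynomial that can be estimated without bias is standard for nonsmooth functionals \citep{CL}. The covariance inequalities in our lower bound follow the approach of \citet{BL} and \citet{DS}. The order of the widths of half-spaces is known \citep[see][]{SX}, and we include a short proof of the bound we need. The new steps are to use a signed quadratic estimate as a margin while retaining exact validity, and to show that no other use of the one-sided constraint does better.

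\section{Discussion}\label{sec:disc}

Our results concern rates. The constants and the smoothness order are not optimized, a logarithmic gap remains, and we report no experiments. With the stated constants, Algorithm~\ref{alg} makes selections only in very large samples.

The algorithm randomizes borderline cases, and its guarantee averages over the calibration data, as the FSR does. Given those data, its error rate can differ from $\alpha$ by an amount of order $w$. A user who needs a conditional guarantee should use a confidence bound instead.

Our benchmark holds the error rate at $\alpha$ for each value of the attribute. At some members of $\cP$, a rule constrained only on $\cG$ can select more, and we have not tried to match such rules. We also do not know whether Theorem~\ref{thm:lower}(a) is attained for every VC family, or how the optimal rate changes at low smoothness.

{\small
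\begin{thebibliography}{99}
\bibitem[Aldirawi and Guo(2026)]{AG} T. Aldirawi and W. Guo. Group-conditional conformal risk control: exact guarantees, limits, and overlapping extensions. arXiv:2611.10472, 2026.
\bibitem[Angelopoulos(2026)]{Ang} A. N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.
\bibitem[Angelopoulos et al.(2025)]{LTT} A. N. Angelopoulos, S. Bates, E. J. Cand\`es, M. I. Jordan and L. Lei. Learn then test: calibrating predictive algorithms to achieve risk control. \emph{Ann. Appl. Stat.}, 19, 2025.
\bibitem[Areces et al.(2024)]{ACDK} F. Areces, C. Cheng, J. Duchi and R. Kuditipudi. Two fundamental limits for uncertainty quantification in predictive inference. \emph{COLT}, 2024.
\bibitem[Bairaktari et al.(2025)]{BWW} K. Bairaktari, J. Wu and Z. S. Wu. Kandinsky conformal prediction: beyond class- and covariate-conditional coverage. arXiv:2502.17264, 2025.
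\bibitem[Barber et al.(2021)]{BCRT} R. F. Barber, E. J. Cand\`es, A. Ramdas and R. J. Tibshirani. The limits of distribution-free conditional predictive inference. \emph{Inf. Inference}, 10, 2021.
\bibitem[Benjamini and Hochberg(1995)]{BH} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate. \emph{J. R. Stat. Soc. B}, 57, 1995.
\bibitem[Bickel and Ritov(1988)]{BR} P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives. \emph{Sankhy\=a A}, 50, 1988.
\bibitem[Borwein and Erd\'elyi(1995)]{BE} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem[Brown and Low(1996)]{BL} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24, 1996.
\bibitem[Cai and Low(2011)]{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.
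\bibitem[Derumigny and Schmidt-Hieber(2023)]{DS} A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.}, 51, 2023.
\bibitem[Gibbs et al.(2025)]{GCC} I. Gibbs, J. J. Cherian and E. J. Cand\`es. Conformal prediction with conditional guarantees. \emph{J. R. Stat. Soc. B}, 87, 2025.
\bibitem[H\'ebert-Johnson et al.(2018)]{HKRR} \'U. H\'ebert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem[Hirshberg and Wager(2021)]{HW} D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Jin and Cand\`es(2023)]{JC} Y. Jin and E. J. Cand\`es. Selection by prediction with conformal p-values. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem[Kearns et al.(2018)]{Kearns} M. Kearns, S. Neel, A. Roth and Z. S. Wu. Preventing fairness gerrymandering. \emph{ICML}, 2018.
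\bibitem[Li and Zhang(2023)]{LZ} G. Li and X. Zhang. A general framework for multiple testing via e-value aggregation and data-dependent weighting. arXiv:2312.02905, 2023.
\bibitem[Rava et al.(2021)]{Rava} B. Rava, W. Sun, G. M. James and X. Tong. A burden shared is a burden halved: a fairness-adjusted approach to classification. arXiv:2110.05720, 2021.
\bibitem[Robins and van der Vaart(2006)]{RV} J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34, 2006.
\bibitem[Siegel and Xu(2024)]{SX} J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24, 2024.
\end{thebibliography}}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large Supplementary Material\end{center}

Sections~\ref{app:valid}, \ref{app:upper} and \ref{app:lower} prove Theorems~\ref{thm:valid}, \ref{thm:upper} and \ref{thm:lower}. Section~\ref{app:cor} proves Corollary~\ref{cor:main}.

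\section{Proof of Theorem \ref{thm:valid}}\label{app:valid}

Condition on the training fold and fix $G$. We may assume that $\theta^{-1}n^{-1/2}\le w\le\theta$. Then $s\le\theta$, $nw^2\ge\theta^{-2}$, $nw\ge\theta^{-3}$ and $n\ge\theta^{-4}$. Write $P(\cdot)$ for integration over a new observation, and put
\[
D_0=P(\II_G\varphi_0),\quad y_0=P(\II_G\varphi_0e),\quad\nu_G=P(\II_G\psi e),\quad D=P(\II_G\hat\varphi),\quad y=P(\II_G\hat\varphi e).
\]
The first three are constants. The last two are defined whether or not the algorithm stops at line 4. Let $\mathcal E$ be the event that it stops there, and let $p=\PP(\mathcal E)$.

Given the labeled data, on $\mathcal E^c$ the number selected from $G$ is binomial$(m,D)$. Given that number, each selection is wrong with probability $\alpha+y/D$. Hence
\begin{equation}\label{eq:fsr}
\FSR_G=\EE\big[\II_{\mathcal E^c}(\alpha+y/D)\{1-(1-D)^m\}\big],
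\end{equation}
where the integrand is zero if $D=0$.

\subsection{Distributions rejected by the check}

Consider the population conditions
\begin{equation}\label{eq:pop}
P(\cW)\le4Lw,\qquad|y_0|\le2w,\qquad D_0\ge\frac1{4L},\qquad\nu_G\ge\frac1{4L}.
\end{equation}
If one of the first three fails, Chebyshev's inequality shows that \eqref{eq:check} holds with probability at most $\max\{1/(nw^2),16L^2/n\}\le\alpha$. If only the last fails, then $P\psi^2\le L^3/w$, and \eqref{eq:check} holds with probability at most $16L^5/(nw)\le\alpha$. In either case $\FSR_G\le1-p\le\alpha$. We therefore assume \eqref{eq:pop}.

\subsection{Linearizing the ratio}

Since $|\hat\varphi-\varphi_0|\le\II_\cW/2$, we have $|D-D_0|\le2Lw$, $|y|\le4Lw$ and $D\ge1/(8L)$. Consequently
\begin{equation}\label{eq:lin}
|y/D-y/D_0|\le256L^4w^2\le s/2,\qquad|y|/D_0\le16L^2w\le\alpha/2 .
\end{equation}
Use the first bound on $\mathcal E^c$. On $\mathcal E$, use $-\alpha\le y/D_0-\alpha/2$. Then \eqref{eq:fsr} gives
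\begin{equation}\label{eq:fsr2}
\FSR_G-\alpha\le\frac{\EE y}{D_0}+\frac s2-\frac{\alpha p}2 .
\end{equation}

\subsection{The margin covers the bias}

Fold 3 is independent of $c_1$, so
\begin{equation}\label{eq:Ey}
\EE y=\EE S_1(G)-\nu_G\,\EE[\hat s]_\tau .
\end{equation}
Let $\mu=\EE S_1'=\EE S_2'$. By \eqref{eq:pass} and \eqref{eq:core},
\[
\mu(G)\le s+\|\mu\|_Q\le2s+\|\mu\|_Q^2/s .
\]
Since $|c_1\psi|\le\II_\cW/4$, we have $|S_1(G)|\le3Lw+Z$, where $Z=|M_1(G)-y_0|+|\PP_3(\cW)-P(\cW)|$ satisfies $\EE Z^2\le4/n$. The first ledger fails to pass with probability at most $p$. Hence
\[
\EE S_1(G)-\mu(G)\le3Lwp+2\sqrt{p/n}\le4L\theta p+\frac1{\theta n}\le4L\theta p+\frac s2 .
\]

The two ledgers are independent, so $\EE\hat s=4L(3s+\|\mu\|_Q^2/s)>0$. By \eqref{eq:pass}, we always have $|\hat s|\le4L(3s+\theta)\le16L\theta$. Also $\{\hat s>\tau\}\subset\mathcal E$. Thus $\EE[\hat s]_\tau\ge\EE\hat s-16L\theta p$. By \eqref{eq:pop}, $1/(4L)\le\nu_G\le2L^2$, and so
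\[
\nu_G\,\EE[\hat s]_\tau\ge3s+\|\mu\|_Q^2/s-32L^3\theta p .
\]
Substituting the last three displays in \eqref{eq:Ey} gives $\EE y\le-s/2+36L^3\theta p$. Since $1/(4L)\le D_0\le1$,
\[
\EE y/D_0\le-s/2+144L^4\theta p\le-s/2+\alpha p/2 .
\]
By \eqref{eq:fsr2}, $\FSR_G\le\alpha$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $\rho=\rho_n$. We may take $n$ large, by enlarging $C$. In particular, the condition in line 1 of the algorithm holds, and $w^2\le n^{-1/2}\le\sqrt\rho$. Norms $\|\cdot\|$ and inner products are in $L^2$ of Lebesgue measure.

The symbol $\tO$ hides a constant and a power of $\log n$. That power depends on $d$ but not on $K$. An event is \emph{overwhelming} if it fails with probability $O(n^{-N})$, where $N$ is a fixed constant that can be made as large as needed by enlarging the hidden constants. Polynomially many such events may be intersected. All bounds are uniform over $\cP$.

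\subsection{Key lemmas}

\begin{lemma}\label{lem:train}
The derivatives of $t_0$ up to order $\beta$ are bounded by a constant. With overwhelming probability, $|t_0(a)-t^*(a)|\le\sqrt\rho$ and $|\kappa_0(a)-g(t_0(a),a)|\le\sqrt\rho$ for all $a$.
\end{lemma}

\begin{proof}
For each member of $\cP$, the lower bound on $|\xi|$ makes $t^*$ Lipschitz. The implicit function theorem, with $\partial_t\xi\ge1/L$ at $t^*$, gives the first claim.

On a grid of side $h$, the projection estimate of $g$ has uniform bias $O(h^\beta)$. By Bernstein's inequality for its coefficients, its uniform deviation is $O(\{\log n/(nh^{d+1})\}^{1/2})$ with overwhelming probability. Since $\beta/(2\beta+d+1)\ge2/5$ and $P\in\cP$, we get $\|g_{\hat P}-g\|_\infty=o(n^{-3/8})=o(\sqrt\rho)$. This gives the claim about $\kappa_0$. Finally,
\[
|t_0(a)-t^*(a)|/L^2\le|\xi(t_0(a),a)|\le\|g_{\hat P}-g\|_\infty .\qedhere
\]
\end{proof}

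From now on we condition on a training fold for which Lemma~\ref{lem:train} holds. Put $\xi_0(a)=\int\varphi_0g\,du$ and $\nu(a)=\int\psi g\,du$. Since $\xi_0(a)$ is the average of $\xi(t_0(a)\pm w,a)$, we have, uniformly in $a$,
\begin{equation}\label{eq:xi0}
\xi_0(a)=\xi(t_0(a),a)+O(w^2)=O(\sqrt\rho),\qquad\nu(a)=1+O(w).
\end{equation}

\begin{lemma}\label{lem:proj}
The operator $\Pi$ has norm $\tO(1)$ on $L^\infty$, and $\|(I-\Pi)\xi_0\|_\infty=\tO(w^2)$. For large $K$, $c_r=\Pi M_r$ with overwhelming probability, and the measure $\EE S_r$ has a density $b$ with $\|b\|_\infty=\tO(w^2)$.
\end{lemma}

\begin{proof}
The operator $\Pi$ is a sum of at most $(j_0+1)^d$ mutually orthogonal projections. Each has bounded norm on $L^\infty$ and a kernel bounded by $O(2^{j_0})$. This gives the first claim. It also shows that the kernel of $\Pi$ is $\tO(n\rho)$ and that $\int\Pi(a,a')^2da'=\Pi(a,a)=\tO(n\rho)$.

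The range of $\Pi$ contains the piecewise polynomials of degree less than $\beta$ on dyadic cubes of side $2^{-\lfloor j_0/d\rfloor}$. These approximate the smooth function $\xi(t_0(a),a)$ uniformly to within $O((n\rho)^{-\beta/d})$. This is $O(\rho)$, because $n\rho\ge n^{1/4}$ and $\beta/d>3$. The second claim now follows from \eqref{eq:xi0}.

By Bernstein's inequality, $|\Pi M_r(a)-\Pi\xi_0(a)|=\tO(\sqrt\rho)$ with overwhelming probability for each $a$. The difference is a polynomial of bounded degree on each of polynomially many cubes, so the bound holds uniformly in $a$. Hence $\|\Pi M_r\|_\infty=\tO(\sqrt\rho)\le\tau$ for large $K$.

Since $\Pi M_r$ is always bounded by a power of $n$, it follows that $\EE c_r=\Pi\xi_0+O(1/n)$. Therefore
\[
b=\xi_0-\nu\,\EE c_r=(I-\Pi)\xi_0+(1-\nu)\Pi\xi_0+O(1/n)=\tO(w^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ledger}
For each fixed bounded function $F$ on $\cA$, with overwhelming probability,
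\begin{equation}\label{eq:ledger}
\Big|\int F\,dS_r\Big|=\tO\Big(\frac{\|(I-\Pi)F\|}{\sqrt n}+\Big(w^2+\sqrt{\frac wn}\Big)\|F\|+\frac{\|F\|_\infty}n\Big).
\end{equation}
In particular, the left side is $\tO(\|F\|/\sqrt n+\|F\|_\infty/n)$.
\end{lemma}

\begin{proof}
When $c_r=\Pi M_r$ we have $\int\Pi F\,dM_r=\ip F{c_r}$, and hence
\begin{align*}
\int F\,dS_r={}&(\PP_r-P)\big[\{(I-\Pi)F\}\varphi_0e\big]-(\PP_{r+2}-P)(Fc_r\psi e)\\
&+\ip F{(I-\Pi)\xi_0+(1-\nu)c_r}.
\end{align*}
The last term is $\tO(w^2\|F\|)$. The summands of the first term have variance at most $L\|(I-\Pi)F\|^2$ and size $\tO(\|F\|_\infty)$. Given fold $r$, the summands of the second term have variance at most $2Lw\|F\|^2$ and size at most $\|F\|_\infty$. Bernstein's inequality completes the proof.
\end{proof}

\subsection{The algorithm rarely stops}

Each statement in this subsection holds with overwhelming probability when $K$ is large enough.

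\emph{The check \eqref{eq:check}.} By Assumptions~\ref{as:G} and \ref{as:P} and by \eqref{eq:xi0}, the four population quantities satisfy
\[
P(\cW)\le2Lw,\quad|y_0|=O(\sqrt\rho),\quad D_0\ge1/L-O(w),\quad\nu_G\ge1/L-O(w).
\]
In particular \eqref{eq:pop} holds. Each bracket gap contains $O(\log n)$ observations. Bernstein's inequality for the representatives $G'$ then bounds the sampling errors uniformly over $\cG$. They are $\tO(n^{-1/2})$ for the first three quantities and $\tO((nw)^{-1/2})$ for the last. So \eqref{eq:check} holds.

\emph{The ledgers pass.} Apply Lemma~\ref{lem:ledger} to each $F=\II_{G'}-\II_{G^\circ}$, for which $\|F\|=O(\sqrt n\rho)$. Together with the count in the gaps, this gives
\[
\sup_G|S_r(G)-S_r(G^\circ)|=\tO(\rho)\le s .
\]
For each cell $B$, of volume $|B|$, the same lemma gives
\begin{equation}\label{eq:cell}
|S_r(B)|=\tO\big(\sqrt{|B|/n}+1/n\big).
\end{equation}
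It follows that $\sum_{B\in\cC_j}S_r(B)^2=\tO(1/n)$. This is immediate if $|B|\ge1/n$. Otherwise it follows from $\sum_B|S_r(B)|\le2$.

In case (H) the definition of $\rho$ is equivalent to
\begin{equation}\label{eq:ident}
(n\rho^2)^d=\rho ,
\end{equation}
so $q_j=O((n\rho^2)^{1-d})=O(n\rho)$. In case (B), $q_j=O(1)$. In both cases $\|S_r\|_Q^2=\tO(\rho)\le w^2$.

\emph{The margin is not clipped.} Write $\ip{S_1}{S_2}_Q=\int F\,dS_1$, where
\[
F=J\sum_jq_j\sum_{B\in\cC_j}S_2(B)\II_B .
\]
We claim that $\|F\|_\infty=\tO(\sqrt n\,\rho^{3/2})$. It is enough to prove this bound for each $q_j|S_2(B)|$.

In case (H), by \eqref{eq:cell}, $d\ge2$ and \eqref{eq:ident},
\[
q_j|S_2(B)|=\tO\big(2^{j(d-2)/2}n^{-1/2}\big)=\tO\big((n\rho^2)^{1-d/2}n^{-1/2}\big)=\tO(\sqrt n\,\rho^{3/2}).
\]
In case (B) the target is $\sqrt n\,\rho^{3/2}=n^{-5/8}$. If $|B|<2^{-j_0}$, then $|B|\le n^{-1/4}$ and \eqref{eq:cell} suffices. If $|B|\ge2^{-j_0}$, then $\Pi\II_B=\II_B$, and \eqref{eq:ledger} gives
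\[
|S_2(B)|=\tO\big(w^2+\sqrt{w/n}+1/n\big)=o(n^{-5/8}).
\]
This proves the claim.

The function $F$ is independent of $S_1$. Applying Lemma~\ref{lem:ledger} conditionally on $F$ gives $|\ip{S_1}{S_2}_Q|=\tO(\rho^{3/2})$. Since $s\ge\rho$,
\[
|\hat s|\le12Ls+\tO(\sqrt\rho)\le\tau .
\]

\subsection{Power and equalization}

We have shown that $p=O(1/n)$, and that $\mu=\EE S_r'$ differs from $\EE S_r$ in total variation by an arbitrarily high power of $1/n$. Since $q_j|B|=O(1)$ for $B\in\cC_j$, Lemma~\ref{lem:proj} gives $\|\mu\|_Q^2=\tO(w^4)$. The margin is bounded and rarely clipped, so
\[
\EE[\hat s]_\tau=4L(3s+\|\mu\|_Q^2/s)+O(1/n)=\tO(w^2).
\]
Consequently, uniformly in $a$,
\begin{equation}\label{eq:mean}
\EE\int\hat\varphi(u,a)g(u,a)\,du=b(a)-\nu(a)\,\EE[\hat s]_\tau=\tO(w^2).
\end{equation}

Let $\varphi^*=\II\{u\le t^*(a)\}$ and $\lambda(a)=f(t^*(a),a)/g(t^*(a),a)\le L^2$. The difference $\hat\varphi-\varphi^*$ vanishes unless $|u-t^*(a)|\le2w$. On that set $f=\lambda g+O(w)$. Since $\int\varphi^*g\,du=0$, \eqref{eq:mean} gives
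\[
\EE P\hat\varphi-P\varphi^*=\int\lambda(a)\,\EE\!\int\hat\varphi g\,du\,da+O(w^2)=\tO(w^2).
\]
Stopping at line 4, and failure of Lemma~\ref{lem:train}, add $O(1/n)$ to the EPI. This proves part (a).

For part (b), \eqref{eq:mean} gives $|\EE y|=\tO(w^2)$. By \eqref{eq:fsr} and \eqref{eq:lin},
\[
\FSR_G\ge\alpha+\EE y/D_0-s/2-p-\exp\{-m/(8L)\}.
\]
Averaging over the training fold gives the lower bound. The upper bound is Theorem~\ref{thm:valid}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In this section, norms and inner products are in $L^2(P_A)$. Constants, including those in $\lesssim$, depend only on $\alpha$ and $L$. Put $\bar R=R(P_0)_++1/n$.

Let $\PP_m$ be the average over the test individuals and let $\delta^*=\II(U\le t)$. Let $\Gamma$ be the Kolmogorov distance between the empirical law of the test scores and the uniform law. Then $\EE\Gamma^2\lesssim1/m\le\bar R$. The procedure does not see the test labels. We may therefore replace each $\II(Y_j\ne c)$ by its conditional mean $\ell_h(U_j,A_j)$ under $P_h$. We write $\FSP_G$ for the resulting false selection proportion.

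\subsection{A small EPI forces closeness to the oracle}

Define
\[
T=\PP_m\{(\delta-\delta^*)(U^2-t^2)\}=\PP_m\{|\delta-\delta^*|\,|U^2-t^2|\}\in[0,1].
\]

\begin{lemma}\label{lem:close}
$\EE_0T\lesssim\bar R$ and $\EE_0\PP_m\{\delta(U^2-\alpha)\}\ge-\bar R$.
\end{lemma}

\begin{proof}
Let $x=\PP_m\delta-t$, so that $\EE_0x=-R(P_0)$. Let $z=(\PP_m-P)\{\delta^*(U^2-t^2)\}$, so that $\EE z=0$ and $|z|\le\Gamma$. Since $\alpha=t^2/3$,
\begin{equation}\label{eq:excess}
\PP_m\{\delta(U^2-\alpha)\}=\tfrac23t^2x+z+T .
\end{equation}
Taking expectations gives the second claim.

Let $t'=t+x$ and $\delta'=\II(U\le t')$. Since $(\delta-\delta')(U^2-t'^2)\ge0$,
\[
(\delta-\delta^*)(U^2-t^2)\ge(\delta-\delta^*)(t'^2-t^2)+(\delta'-\delta^*)(U^2-t'^2).
\]
We have $\PP_m(\delta-\delta^*)=x+O(\Gamma)$. The last term is a function of $U$ with total variation $O(|x|)$. Averaging therefore gives
\begin{equation}\label{eq:T}
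T\ge\int_t^{t'}(u^2-t^2)\,du-C\Gamma|x|=x^2(t+x/3)-C\Gamma|x| .
\end{equation}

We show that, for some constant $c'>0$,
\begin{equation}\label{eq:tangent}
\FSP_\cA-\alpha-\tfrac23tx-z/t\ \ge\ c'T-C\Gamma^2 .
\end{equation}
Suppose first that $x\le-3t/4$, which includes the case of no selections. Then the left side is at least $\alpha/2-\Gamma/t\ge\alpha/4-C\Gamma^2$, and $T\le1$. Suppose next that $x>-3t/4$. By \eqref{eq:excess}, the left side equals
\[
\frac{T-\frac23tx^2-zx/t}{t+x}.
\]
Apply \eqref{eq:T} to $\frac{17}{18}T$, using $t+x/3\ge3t/4$. The numerator is then at least
\[
T/18+tx^2/24-C\Gamma|x|\ge T/18-C'\Gamma^2 .
\]
The denominator lies in $[t/4,1]$, so \eqref{eq:tangent} follows. Take expectations in \eqref{eq:tangent} and use $\FSR_\cA\le\alpha$ to obtain the first claim.
\end{proof}

Define
\[
\bar\varphi(u,a)=\frac1m\sum_j\PP(\delta_j=1\mid\text{labeled data},\,U_j=u,\,A_j=a),\qquad
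\hat\xi(a)=\int_0^1\bar\varphi(u,a)(u^2-\alpha)\,du .
\]
The law of the test features does not depend on $h$. So $\hat\xi$ is the same function of the labeled data under every $P_h$, and $|\hat\xi|\le1$.

Let $\Delta(a)=\int|\bar\varphi(u,a)-\II(u\le t)|\,du$. Then $|\hat\xi(a)|\le\Delta(a)$, and
\[
\int|\bar\varphi(u,a)-\II(u\le t)|\,|u^2-t^2|\,du\ge t\Delta(a)^2/4 .
\]
Integrating over $a$ and applying Lemma~\ref{lem:close} gives
\begin{equation}\label{eq:var}
\EE_0\|\hat\xi\|^2\lesssim\bar R .
\end{equation}

\subsection{Validity under local perturbations}

Let $\epsilon=c_0/(\sqrt n\log n)$ for a small constant $c_0$. From now on $h\in\cV$ and $\|h\|\le\epsilon$. Each cell has probability at least $1/n$, so $\|h\|_\infty\le c_0/\log n$. The likelihood ratio of the labeled data is
\[
\Lambda_h=\prod_{i=1}^{5n}\{1+h(A_i)\zeta_i\},\qquad
\zeta=\II(t/4\le U\le t/2)\,\frac{\II(Y\ne c)-U^2}{U^2(1-U^2)} .
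\]
Under $P_0$, $\zeta$ is bounded, centered and independent of $A$. Hence
\begin{equation}\label{eq:gram}
\EE_0(\Lambda_h-1)(\Lambda_{h'}-1)=\big(1+\ip h{h'}\EE_0\zeta^2\big)^{5n}-1 .
\end{equation}
For small $c_0$ we have $|h\zeta|\log n\le1$. Then $\EE_0(1+h\zeta)^{\log n}\le1+C\epsilon^2\log^2n$, and so $\EE_0\Lambda_h^{\log n}\lesssim1$. By H\"older's inequality, $T\le1$ and $\bar R\ge1/n$,
\begin{equation}\label{eq:Th}
\EE_hT\lesssim(\EE_0T)^{1-1/\log n}\lesssim\bar R .
\end{equation}

For every $r>0$ we have $\PP_m|\delta-\delta^*|\le2r+2\Gamma+T/(tr)$. Optimizing over $r$ gives $(\PP_m|\delta-\delta^*|)^2\lesssim T+\Gamma^2$. Put
\[
y_G=\PP_m\{\II_G\delta(\ell_h-\alpha)\},\qquad z_G=\PP_m(\II_G\delta)-tP_A(G).
\]
With $\delta^*$ in place of $\delta$, these have second moments $O(1/m+\epsilon^2)$. So $\EE_h(y_G^2+z_G^2)\lesssim\bar R$. Moreover,
\[
\Big|\FSP_G-\alpha-\frac{y_G}{tP_A(G)}\Big|\lesssim y_G^2+z_G^2 .
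\]
Indeed, if $|z_G|\le tP_A(G)/2$, the left side is $O(|y_Gz_G|)$. Otherwise it is bounded, while $z_G^2$ is bounded below.

Let $\iota=t/4$. For a bounded function $F$ on $\cA$, define
\[
\Phi_F(h)=\EE_h\ip F{\hat\xi}+\iota\ip Fh ,
\]
and write $\Phi_G$ when $F=\II_G$. Then
\[
\Phi_G(h)-\EE_hy_G=\EE_h\PP_m\{\II_G(1-\delta)\,h(A)\,\II(t/4\le U\le t/2)\},
\]
which is $O(\EE_hT)=O(\bar R)$ by \eqref{eq:Th}. Therefore
\begin{equation}\label{eq:Phi}
\FSR_G(P_h)-\alpha=\frac{\Phi_G(h)}{tP_A(G)}+O(\bar R).
\end{equation}
Apply validity to $G$ and to $G^c$, and use $\Phi_G+\Phi_{G^c}=\Phi_\cA$. Together with Lemma~\ref{lem:close}, this gives
\begin{equation}\label{eq:sandwich}
\Phi_\cA(h)-C\bar R\le\Phi_G(h)\le C\bar R,\qquad\Phi_\cA(0)\ge-\bar R .
\end{equation}

\subsection{Many directions are left uncorrected}

Define $\mathsf B:\cV\to L^2(P_A)$ by $\mathsf Bv=\EE_0\{\hat\xi\sum_iv(A_i)\zeta_i\}$. Let $\Pi_\cV$ be the orthogonal projection onto $\cV$. For a unit vector $v\in\cV$,
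\begin{equation}\label{eq:deriv}
\frac{d}{dx}\Phi_F(x\epsilon v)\Big|_{x=0}=\epsilon\ip{r_F}v,\qquad r_F=\iota\,\Pi_\cV F+\mathsf B^*F\in\cV .
\end{equation}
As $v$ ranges over an orthonormal basis, the variables $\sum_iv(A_i)\zeta_i$ are orthogonal and have variance $O(n)$. Bessel's inequality and \eqref{eq:var} bound the Hilbert--Schmidt norm: $\|\mathsf B\|_{\rm HS}^2\lesssim n\bar R$.

Write $\sigma=d_{2k}$. Both parts of the theorem are immediate if $\sigma=0$, or if $\bar R\ge c''k/n$ for a small constant $c''$. Otherwise the $(k+1)$st singular value of $\mathsf B$ is at most $\iota/2$. So $\mathsf B^*=\mathsf B_1+\mathsf B_2$, where $\mathsf B_1$ has rank at most $k$ and $\|\mathsf B_2\|\le\iota/2$.

Suppose that every $r_G$ is within distance $x$ of a space $\mathcal U$ of dimension at most $k$. Then every $(\iota I+\mathsf B_2)\II_G$ is within $x+\iota\eta$ of $\mathcal U+\mathrm{range}(\mathsf B_1)$. The inverse of $\iota I+\mathsf B_2$ has norm at most $2/\iota$, so $\sigma\le2x/\iota+2\eta$. Since $\eta\le\sigma/4$, we conclude that
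\begin{equation}\label{eq:wide}
\sup_G\mathrm{dist}(r_G,\mathcal U)\ge\iota\sigma/4\qquad\text{whenever }\dim\mathcal U\le k .
\end{equation}
Now choose $G_1,\dots,G_k$ in turn, with $r_{G_j}$ at distance at least $\iota\sigma/8$ from the span of its predecessors. The Gram--Schmidt process gives orthonormal $v_1,\dots,v_k\in\cV$ with
\begin{equation}\label{eq:greedy}
\ip{r_{G_j}}{v_j}\ge\iota\sigma/8 .
\end{equation}

\subsection{Proof of part (a)}

We use the Bernstein--Szeg\H o inequality \citep[Section 5.1]{BE}. It states that a real polynomial $q$ of degree at most $N$, with $|q|\le1$ on $[-1,1]$, satisfies
\begin{equation}\label{eq:BS}
q'(0)^2\le N^2\{1-q(0)^2\}.
\end{equation}
After an affine change, a polynomial of degree at most $N$ with $0\le q\le H$ on $[-1,1]$ satisfies
\begin{equation}\label{eq:BS2}
q'(0)^2\le N^2q(0)H .
\end{equation}

Let $|F|\le1$ and let $v\in\cV$ be a unit vector. The function $x\mapsto\Phi_F(x\epsilon v)$ is a polynomial. Expanding $\Lambda_{x\epsilon v}$ into orthogonal products shows that its coefficient of $x^l$, for $l\ge2$, is at most
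\[
\Big\{\binom{5n}l(\epsilon^2\EE_0\zeta^2)^l\Big\}^{1/2}\le\exp(-l)
\]
in absolute value, when $c_0$ is small. Truncating it at degree $N=\lceil\log n\rceil$ therefore changes it by $O(1/n)$ on $[-1,1]$. The value and the derivative at zero are unchanged.

Let $H_j=\max_{|x|\le1}|\Phi_\cA(x\epsilon v_j)-\Phi_\cA(0)|$, attained at $h_j=x_j\epsilon v_j$. Then
\[
H_j\le\big|\EE_0\{\ip1{\hat\xi}(\Lambda_{h_j}-1)\}\big|+\epsilon|\ip1{v_j}| .
\]
By \eqref{eq:gram}, the variables $\Lambda_{h_j}-1$ are orthogonal and have bounded second moments. Bessel's inequality and \eqref{eq:var} give $\sum_jH_j^2\lesssim\bar R+\epsilon^2\lesssim\bar R$. Fix $j$ with $H_j\lesssim(\bar R/k)^{1/2}$.

Let $q$ be $C'\bar R$ minus the truncation of $\Phi_{G_j}(x\epsilon v_j)$, where $C'$ is a large constant. By \eqref{eq:sandwich}, $0\le q\lesssim\bar R+H_j$ on $[-1,1]$, and $q(0)\lesssim\bar R$. By \eqref{eq:deriv} and \eqref{eq:greedy}, $|q'(0)|\gtrsim\epsilon\sigma$. Now \eqref{eq:BS2} yields
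\[
\frac{\sigma^2}{n\log^4n}\lesssim\bar R^2+\frac{\bar R^{3/2}}{\sqrt k}.
\]
Hence $\bar R\gtrsim\sigma/(\sqrt n\log^2n)$ or $\bar R\gtrsim(k\sigma^4/n^2)^{1/3}(\log n)^{-8/3}$. This proves part (a).

\subsection{Proof of part (b)}

Apply \eqref{eq:wide} to the span of $r_\cA$. There is $G\ne\cA$ such that $F=\II_G-P_A(G)$ has $\|r_F\|\ge\iota\sigma/8$. Applying \eqref{eq:Phi} to $G$ and $G^c$ gives
\[
\FSR_G(P_h)-\FSR_{G^c}(P_h)=\frac{\Phi_F(h)}{tP_A(G)P_A(G^c)}+O(\bar R).
\]
So $|\Phi_F(h)|\lesssim\mathrm{Disp}+\bar R$. Take $v=r_F/\|r_F\|$, and apply \eqref{eq:BS} to the rescaled truncation of $\Phi_F(x\epsilon v)$. This gives $\epsilon\sigma\lesssim(\mathrm{Disp}+\bar R)\log n$, which is part (b). \qed

\section{Proof of Corollary \ref{cor:main}}\label{app:cor}

The upper bound follows from Theorems~\ref{thm:valid} and \ref{thm:upper}. A procedure that is valid for $\cG$ is valid for every subfamily. We apply Theorem~\ref{thm:lower}, with $P_A$ uniform, to the subfamily made up of $\cA$ and the sets named in the corollary.

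\begin{lemma}\label{lem:width}
Let $d\ge1$ and let $o$ be the center of $[0,1]^d$. The half-spaces $G_{\omega,x}=\{a:\omega\cdot(a-o)\le x\}$, with $|\omega|=1$ and $|x|\le1/4$, have widths $d_k\ge c_dk^{-1/(2d)}$.
\end{lemma}

\begin{proof}
Constants here depend only on $d$. Rescale a fixed smooth bump with integral zero so that its support has diameter of order $k^{-1/d}$. Place $2k$ disjoint translates of it in the ball of radius $1/4$ around $o$. Every $v$ in their span satisfies $\|\nabla v\|\lesssim k^{1/d}\|v\|$. So at least half of the integral of $|\hat v|^2$ comes from frequencies of size $O(k^{1/d})$.

The function $x\mapsto\ip{\II_{G_{\omega,x}}}v$ vanishes for $|x|>1/4$. Its Fourier transform at $r$ has modulus $|\hat v(r\omega)|/|r|$. For $(\omega,x)$ uniformly distributed, Plancherel's theorem and polar coordinates give
\[
\EE\ip{\II_{G_{\omega,x}}}v^2\asymp\int_{\mathbb R^d}|\hat v(z)|^2|z|^{-d-1}dz\gtrsim k^{-(d+1)/d}\|v\|^2 .
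\]
For any $\mathcal U$ of dimension at most $k$, the span contains $k$ orthonormal functions orthogonal to $\mathcal U$. Summing over them gives $\EE\,\mathrm{dist}(\II_{G_{\omega,x}},\mathcal U)^2\gtrsim k^{-1/d}$.
\end{proof}

\emph{Case (B).} The lemma in dimension one, applied to functions of $a_1$, gives $d_{2k}\gtrsim k^{-1/2}$. The partition into $n$ equal slabs in the first coordinate has $\eta\le n^{-1/2}$. For $k=\lceil n^{1/4}\rceil$, the three terms in Theorem~\ref{thm:lower}(a) are at least of orders $n^{-3/4}$, $n^{-5/8}$ and $n^{-3/4}$. For $k=\lceil n^{1/3}\rceil$, both terms in Theorem~\ref{thm:lower}(b) are at least of order $n^{-2/3}$.

\emph{Case (H).} The partition into $\lfloor n^{1/d}\rfloor^d$ equal cubes has $\eta^2\lesssim n^{-1/d}$. Take $k=\lceil1/\rho_n\rceil$. By the lemma and \eqref{eq:ident},
\[
d_{2k}^2\gtrsim n\rho_n^2=n^{-1/(2d-1)},
\]
which is of larger order than $\eta^2$ because $d\ge2$. The three terms in Theorem~\ref{thm:lower}(a) are at least of orders $1/(n\rho_n)\ge\rho_n$, $\rho_n$ and $\rho_n$. For $k=\lceil n^{d/(2d+1)}\rceil$, the condition $d_{2k}\ge4\eta$ again holds for large $n$. Both terms in Theorem~\ref{thm:lower}(b) are then at least of order $n^{-(d+1)/(2d+1)}$.

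In each case the bound is of larger order than $1/n$. So for large $n$ we have $R(P_0)>0$, and the term $1/n$ can be absorbed. \qed

\end{document}
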